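# The Price of Post-Hoc Risk Control: One Model for All Optimized Certainty Equivalents

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal risk training (Yeh, Christianson, Wierman and Yue, 2025) fits a model to one optimized certainty-equivalent (OCE) risk at one risk level. We ask how much is lost by training once and choosing both afterwards, with only a threshold left to adjust. For set-valued prediction, the answer depends on the ratio $\kappa$ between the largest and smallest slopes of the disutility. After ideal training with a fixed per-example loss, the best possible worst-case inflation of the false positive rate is exactly $\kappa$, and it is unbounded for the conditional value-at-risk (CVaR). A model fitted to the population as a whole does exponentially better. If a cost budget is multiplied by $\kappa\ln\kappa/(\kappa-1)$, one predictor matches the end-to-end optimum for all OCE risks of slope ratio at most $\kappa$, with no slack in the risk. This constant is optimal, and serving all risk levels multiplies the price by at most $e$. We also give an integral test for the guarantees available when $\kappa$ is unknown, a tight logarithmic bound for all CVaRs, and a deterministic algorithm with finite-sample conformal guarantees.

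## 1 Introduction

We consider a model that is trained before its users have decided which risk to control. A tumor segmentation network, for instance, may be sent to several hospitals. One bounds the average fraction of missed tumor pixels, another bounds that fraction over its worst 5% of patients, and each picks its own tolerance. All of them want few false positives.

Yeh et al. [17] offer two ways to meet such a requirement. The first calibrates a threshold on a fixed model so that a chosen OCE risk stays below a level $\alpha$. The second, *conformal risk training*, optimizes the model through this calibration. It performs better, but it ties the model to the requirement: their segmentation experiment fine-tunes a separate network for each $\alpha$. This raises a question.

> *How close can one model, thresholded post hoc, come to the end-to-end optimum for every risk measure and every risk level at once?*

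We compare with the best of all measurable predictors, so our upper bounds limit what any end-to-end method can gain. The relevant parameter is the *slope ratio* $\kappa$ of the disutility, which is $1$ for the mean and $\infty$ for the CVaR. We make three contributions.

1. First, we show that per-example training pays a factor of exactly $\kappa$ in false positive rate (Theorem 1). No choice of training loss lowers this factor, even with unlimited data and a known risk measure.

2. Second, we show that the best single model pays $\Theta(1+\log\kappa)$. At a fixed budget the exact price is
$$\psi(\kappa):=\frac{\kappa\ln\kappa}{\kappa-1}\le 1+\ln\kappa$$
(Theorem 2). Over all risk levels it lies between $\psi(\kappa)$ and $e\,\psi(\kappa)$ (Theorem 3). A price $O(\rho(\kappa))$ is attainable for all $\kappa$ at once if and only if $\int_1^\infty \mathrm d\kappa/(\kappa\rho(\kappa))<\infty$ (Theorem 4).

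3. Finally, we give a deterministic algorithm that merges logarithmically many end-to-end solutions (Theorem 5). It covers all CVaRs at the optimal order (Corollary 1), can be trained and calibrated from samples (Theorem 6), and improves the known existence bound for all-norm clustering (Corollary 2).

**Related work.** For miscoverage and other additive losses controlled in expectation, thresholding one Neyman–Pearson score is optimal at every level [2, 15]. This is the case $\kappa=1$ of Theorem 1(i). Conformal training [16] and conformal risk training [17] optimize for a single constraint. Huang et al. [12] calibrate a given model for OCE risks with high probability. Farzaneh and Simeone [7] describe the optimal policy for one OCE risk. Omnipredictors [10] serve many expected losses, but allow a different post-processing map for each, whereas we allow only a threshold. We know of no earlier worst-case comparison of post-hoc and end-to-end OCE control.

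The closest techniques come from simultaneous optimization [9, 11, 13]. A standard construction there combines the optima for a geometric grid of top-$i$ norms on $\mathbb R^n$. It uses $O(\epsilon^{-1}\log n)$ solutions and loses a factor $1+\epsilon$. Our method uses $O(\log(n/\epsilon))$ solutions for that task, and loses nothing in the objective when the slope ratio is bounded. To pass from one budget to all budgets we use the doubling schemes for online bidding analyzed by Chrobak et al. [6]; the constants $4$ and $e$ come from there. The proof of Theorem 2 answers a mixed strategy by sampling from it, as is done for stable lotteries [5]. Its coupling is a cyclic variant of weighted reservoir sampling [4].

**Outline.** Section 2 sets up the problem. Section 3 treats per-example training, and Section 4 treats general models and their construction. Section 5 gives two applications and Section 6 concludes. Proofs are in Appendix A.

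**Notation.** We write $[n]=\{1,\dots,n\}$ and $[z]_+=\max\{z,0\}$. The one-sided derivatives of a convex function are $\phi'_-$ and $\phi'_+$. We set $1/\infty=0$.

## 2 Preliminaries and Background on Post-Hoc Risk Control

An *instance* consists of a distribution $P$ for an input $X$ and a label $Y$ in a finite set, a loss $L(S,y)$, and a cost $\ell(S,y)$. Here $S\subseteq[d]$ is the predicted set.

**Assumption 1.** Both $L$ and $\ell$ take values in $[0,1]$. The loss is nonincreasing in $S$, with $L([d],y)=0$. The cost is nondecreasing and subadditive in $S$, with $\ell(\emptyset,y)=0$.

**Example 1 (segmentation).** The label is a nonempty proper subset of the pixels $[d]$. The loss and cost are the false negative and false positive fractions
$$L(S,y)=\frac{|y\setminus S|}{|y|},\qquad \ell(S,y)=\frac{|S\setminus y|}{d-|y|}.$$
This is Example 1 of [17], without the smoothing of the cost.

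A *predictor* is a measurable map $C(x,\omega)\subseteq[d]$, where $\omega$ is an independent random seed drawn for each example. We write
$$L_C=L(C(X,\omega),Y),\qquad \operatorname{cost}(C)=\mathbb E\,\ell(C(X,\omega),Y).$$
A *model* is a measurable score $f(x,\omega)\in[0,1]^d$. Its level sets $C^f_\lambda=\{j:f_j\ge\lambda\}$, for $\lambda\in[0,1]$, form a nested family of predictors.

**Definition 1.** Let $\phi:\mathbb R\to\mathbb R$ be nondecreasing and convex, with $\phi(0)=0$ and $1\in\partial\phi(0)$. The *OCE risk* [3] of a random variable $Z\in[0,1]$ is
$$R[Z]=\min_{t\in[0,1]}\mathbb E\,u_t(Z),\qquad u_t(z):=t+\phi(z-t).$$
Its *slope ratio* and *Lipschitz constant* are
$$\kappa(R):=\sup_{t\in[0,1]}\frac{\phi'_-(1-t)}{\phi'_+(-t)},\qquad b(R):=\phi'_-(1),$$
with $\kappa(R)=\infty$ if a denominator vanishes. Let $\mathcal R_\kappa$ be the set of OCE risks with $\kappa(R)\le\kappa$.

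The usual definition minimizes over $t\in\mathbb R$. This gives the same value, because $\phi$ has slope at most $1$ to the left of zero and at least $1$ to the right. For finite $\kappa$, let $\mathcal U_\kappa$ be the set of convex functions on $[0,1]$ whose slopes lie in $[s,\kappa s]$ for some $s>0$. If $R\in\mathcal R_\kappa$, then $u_t\in\mathcal U_\kappa$ for every $t\in[0,1]$.

**Example 2.** The entropic risk with parameter $\theta$ has slope ratio $e^\theta$. For $\kappa\in(1,\infty]$ and $\tau\in(0,1]$, put $\gamma=1/\kappa$ and $b=1/(\gamma+(1-\gamma)\tau)$. The disutility $\phi(z)=b(\gamma z+(1-\gamma)[z]_+)$ gives the mean–CVaR risk
$$R_{\kappa,\tau}[Z]=b\big(\gamma\,\mathbb EZ+(1-\gamma)\,\tau\operatorname{CVaR}^{1-\tau}[Z]\big).$$
It has slope ratio $\kappa$ and Lipschitz constant $b$, and $R_{\infty,\tau}=\operatorname{CVaR}^{1-\tau}$. We will use the standard formula [8]
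$$\tau\operatorname{CVaR}^{1-\tau}[Z]=\max\{\mathbb E[qZ]:0\le q\le1,\ \mathbb Eq=\tau\}.\tag{1}$$

The following known result calibrates the threshold of a fixed model.

**Proposition 1** ([1, Theorem 1]; [17, Theorem 1]). *Fix a model $f$, an OCE risk $R$, and $t\in[0,1]$ with $u_t(0)\le\alpha$. Let $L_i(\lambda)$ be the loss of $C^f_\lambda$ on the $i$-th of $N+1$ i.i.d. examples. Let $\hat\lambda$ be the largest $\lambda\in[0,1]$ with*
$$\frac{1}{N+1}\Big(u_t(1)+\sum_{i=1}^Nu_t(L_i(\lambda))\Big)\le\alpha,\tag{2}$$
*or $0$ if there is none. Then $R[L_{N+1}(\hat\lambda)]\le\alpha$.*

This holds for every model, so the choice of model is a matter of cost.

**Definition 2.** For $\alpha\ge0$, the end-to-end and post-hoc costs are
$$\operatorname{OPT}(R,\alpha)=\inf_C\{\operatorname{cost}(C):R[L_C]\le\alpha\},$$
$$\operatorname{POST}_f(R,\alpha)=\inf_\lambda\{\operatorname{cost}(C^f_\lambda):R[L_{C^f_\lambda}]\le\alpha\}.$$
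The model is *$\rho$-competitive* for a set of risks if $\operatorname{POST}_f(R,\alpha)\le\rho\operatorname{OPT}(R,\alpha)$ for every $R$ in the set and every $\alpha\ge0$. The same definitions apply to any nested family of predictors.

Thus $\operatorname{OPT}$ is the value of the end-to-end optimal risk control problem of [17] with an unrestricted model class.

## 3 Post-Hoc Control after Per-Example Training

Suppose a model minimizes the expectation of a fixed per-example loss, such as cross-entropy, over all measurable functions, with a fixed rule for ties. Its output at $x$ then depends only on the conditional law of $Y$ given $x$. The next definition covers all such models.

**Definition 3.** A *local rule* is a nested family of maps $C_\lambda(Q,\omega)\subseteq[d]$, where $Q$ ranges over label distributions and $\lambda$ over a totally ordered set. On an instance, it predicts $C_\lambda(P_{Y|X=x},\omega)$ at input $x$.

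In segmentation, the *Neyman–Pearson rule* thresholds $g_j/(g_j+h_j)$ and splits ties at random, where
$$g_j(x)=\mathbb E\Big[\frac{\mathbf 1[j\in Y]}{|Y|}\,\Big|\,X=x\Big],\qquad h_j(x)=\mathbb E\Big[\frac{\mathbf 1[j\notin Y]}{d-|Y|}\,\Big|\,X=x\Big].$$
It is designed for the mean, yet no local rule has a better worst case for a mean–CVaR risk.

**Theorem 1.** *Consider segmentation instances.*

*(i) For every finite $\kappa\ge1$, the Neyman–Pearson rule is $\kappa$-competitive for $\mathcal R_\kappa$.*

*(ii) Let $\kappa\in(1,\infty]$, $\tau\in(0,1)$ and $1\le\rho<\kappa$. There is a $d$ such that every local rule fails to be $\rho$-competitive for the single risk $R_{\kappa,\tau}$ on some distribution with at most three inputs.*

In particular, for each CVaR other than the mean, no local rule has a guarantee independent of $d$. The obstacle is that the relevant $t$ depends on the whole population. A non-local model is always $4$-competitive for one given risk: as in [6], minimize the risk at each cost budget $2^i$, $i\in\mathbb Z$, and take cumulative unions. We next show that a non-local model needs very little knowledge of the risk.

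## 4 One Model for All Optimized Certainty Equivalents

We begin with a fixed budget. For $D\ge1$ and $1<\kappa<\infty$, define
$$\psi_D(\kappa):=\frac{D\,(1-\kappa^{-1/D})}{1-\kappa^{-1}}.$$
Then $\psi_D(\kappa)\le\psi(\kappa)$, with convergence as $D\to\infty$.

**Theorem 2.** *Let $1<\kappa<\infty$, and suppose the loss takes at most $D$ nonzero values. For every $c\ge0$ there is a predictor $G$ with $\operatorname{cost}(G)\le\psi_D(\kappa)\,c$ such that every predictor $C$ of cost at most $c$ satisfies*
$$\mathbb E\,u(L_G)\le\mathbb E\,u(L_C)\quad\text{for all }u\in\mathcal U_\kappa.$$
*Hence $R[L_G]\le R[L_C]$ for all $R\in\mathcal R_\kappa$. For every $D$ and $\kappa$, the constant $\psi_D(\kappa)$ is the smallest possible, even for segmentation and the risks $R_{\kappa,\tau}$ alone.*

The predictor $G$ is a random union of end-to-end optima. Few are needed because a reduction in large losses helps under every convex disutility. The bound $\psi(\kappa)$ does not depend on $d$, $D$ or $P$.

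Next we let the risk level vary. Let $\rho^*(\kappa)$ be the infimum of all $\rho$ such that every instance has a model that is $\rho$-competitive for $\mathcal R_\kappa$.

**Theorem 3.** *For $1<\kappa<\infty$,*
$$\max\{e,\psi(\kappa)\}\le\rho^*(\kappa)\le e\,\psi(\kappa).$$
*The lower bound $\psi(\kappa)$ already holds for segmentation.*

The model in Theorem 3 still depends on $\kappa$. Removing this dependence has a small but unavoidable cost.

**Theorem 4.** *Let $\rho:[1,\infty)\to[1,\infty)$ be nondecreasing. The following are equivalent.*

*(i) There is a constant $A$ such that every instance has a model $f$ with*
$$\operatorname{POST}_f(R,\alpha)\le A\,\rho(\kappa(R))\operatorname{OPT}(R,\alpha)$$
*for all $\alpha\ge0$ and all OCE risks of finite slope ratio.*

*(ii) $\displaystyle\int_1^\infty\frac{\mathrm d\kappa}{\kappa\,\rho(\kappa)}<\infty$.*

*The equivalence also holds if (i) is restricted to segmentation.*

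For example, one model achieves order $\ln\kappa\,(\ln\ln\kappa)^2$ for all large $\kappa$, while order $\ln\kappa\,\ln\ln\kappa$ is impossible.

### 4.1 Computing the model

Let $\mathcal C$ be a nonempty finite set of predictors, or the set of all predictors of cost at most $c$. Let $\mathcal T$ be the finite set of values of $L$, which contains $0$. Put $H_t(C)=\mathbb E[L_C-t]_+$. Minimizing $H_t$ under a budget is the fixed-$t$ CVaR training problem of [17] with objective and constraint exchanged. Algorithm 1 merges a few of these minimizers.

> **Algorithm 1: Merging by halving**
>
> 1. For each $t\in\mathcal T$, choose $C_t\in\arg\min_{C\in\mathcal C}H_t(C)$. Set $U_1=C_0$.
> 2. For $K=1,2,\dots$:
>    - Compute the gaps $\Gamma_K(t)=H_t(U_K)-H_t(C_t)$ and their maximum $\Gamma_K$.
>    - If $\Gamma_K=0$, set $U_{K+1}=U_K$.
>    - Otherwise set $U_{K+1}=U_K\cup C_s$, where $s$ is the **largest** $t$ with $\Gamma_K(t)>\Gamma_K/2$.

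The algorithm uses no randomness and no information about the risk.

**Theorem 5.** *For $K\ge2$, the predictor $U_K$ is a union of at most $K$ members of $\mathcal C$. For every $C\in\mathcal C$ and every OCE risk $R$:*

*(i) $R[L_{U_K}]\le R[L_C]$ if $\kappa(R)\le1+2^{K-2}$;*

*(ii) $R[L_{U_K}]\le R[L_C]+2^{1-K}\,b(R)$ in all cases.*

Part (ii) applies to $\operatorname{CVaR}^\delta$, for which $b=1/(1-\delta)$.

**Corollary 1.** *For $\epsilon\in(0,1/2]$, every instance has a model $f$ with*
$$\operatorname{POST}_f\big(R,\alpha+b(R)\epsilon\big)\le4\big(1+\lceil\log_2(1/\epsilon)\rceil\big)\operatorname{OPT}(R,\alpha)$$
*for all OCE risks $R$ and all $\alpha\ge0$. If $1/\epsilon$ is a power of $8$, no factor below $\frac19\log_2(1/\epsilon)$ is possible, even for segmentation and CVaR risks alone.*

## 5 Applications

### 5.1 Conformal control of a risk chosen after training

Fix a set $\mathcal C$ of $M$ deterministic predictors that includes the empty predictor. Draw independent i.i.d. training and calibration samples, each of size $N\ge2$. For $\beta\in(0,1)$, set
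$$K=1+\lceil\tfrac12\log_2N\rceil,\qquad\epsilon=\sqrt{\ln(6M^K/\beta)/N}.$$
Hats on risks and costs refer to the empirical distribution of the training sample.

*Training.* Let $i$ run from $0$ to the first integer with $(2^i-1)\epsilon\ge1$. Run Algorithm 1 on the training sample with the set $\{C\in\mathcal C:\widehat{\operatorname{cost}}(C)\le(2^i-1)\epsilon\}$, and let $V_i$ be its $K$-th iterate. Define $f_j(x)=\max\{2^{-i}:j\in V_i(x)\}$, with $\max\emptyset=0$.

*Calibration.* Given $R$ and $\alpha\ge0$, find the least $i$ with $\hat R[L_{V_i}]\le\alpha-3b(R)\epsilon$. Let $t$ attain the minimum defining this empirical risk. If there is no such $i$, let $t=0$. Compute $\hat\lambda$ from (2) on the calibration sample.

**Theorem 6.** *For each $R$ and $\alpha\ge0$, we have $R[L_{N+1}(\hat\lambda)]\le\alpha$ conditionally on the training sample. With probability at least $1-\beta$, the following holds simultaneously for all OCE risks $R$, all $\alpha$, and all $C\in\mathcal C$ with $R[L_C]\le\alpha-5b(R)\epsilon$:*
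$$\operatorname{cost}(C^f_{\hat\lambda})\le4K\big(\operatorname{cost}(C)+2\epsilon\big).$$

### 5.2 Clustering for all norms at once

Consider $n$ clients and finitely many facilities, with arbitrary nonnegative connection costs. For a nonempty facility set $S$, let $v(S)\in\mathbb R^n$ list each client's cheapest connection to $S$.

**Corollary 2.** *Let $\mathcal C$ be a nonempty family of nonempty facility sets, and let $\epsilon\in(0,1]$. There is a union $U$ of at most $\lceil\log_2(n/\epsilon)\rceil+2$ members of $\mathcal C$ such that*
$$\|v(U)\|\le(1+\epsilon)\|v(S)\|$$
*for every $S\in\mathcal C$ and every monotone symmetric norm.*

Taking all sets of size $k$ shows that $O(k\log(n/\epsilon))$ facilities are within $1+\epsilon$ of the best $k$ facilities in every such norm. The best previous existence bound we know is $O(k\epsilon^{-1}\log n)$; see [9] and [11, Table 2].

## 6 Conclusion

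End-to-end risk training has two advantages over ordinary pretraining: it couples the examples, and it knows the risk constraint. Our results separate them. Without coupling, the worst-case price is linear in the slope ratio, even when the risk measure is known. With coupling, ignorance of both the risk measure and its level costs only a logarithmic factor.

**Limitations and future directions.** The fixed-budget constant is exact, but we determine $\rho^*(\kappa)$ only within a factor $e$. The bounds are worst-case ratios, and they leave room for gains of the size reported in [17]. Algorithm 1 assumes that the end-to-end subproblems can be solved, and we have not tested it empirically. Our upper bounds for general models rely on taking unions, so they do not cover the battery storage problem of [17].

## References

[1] A. Angelopoulos, S. Bates, A. Fisch, L. Lei, T. Schuster. Conformal risk control. *ICLR*, 2024.

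[2] S. Bates, A. Angelopoulos, L. Lei, J. Malik, M. Jordan. Distribution-free, risk-controlling prediction sets. *J. ACM*, 2021.

[3] A. Ben-Tal, M. Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. *Math. Finance*, 2007.

[4] M. T. Chao. A general purpose unequal probability sampling plan. *Biometrika*, 1982.

[5] Y. Cheng, Z. Jiang, K. Munagala, K. Wang. Group fairness in committee selection. *EC*, 2019.

[6] M. Chrobak, C. Kenyon, J. Noga, N. Young. Oblivious medians via online bidding. arXiv:cs/0504103. Journal version: Incremental medians via online bidding, *Algorithmica*, 2008.

[7] A. Farzaneh, O. Simeone. Conformal risk-averse decision making with optimized certainty equivalent risk control. arXiv:2608.28179, 2026.

[8] H. Föllmer, A. Schied. *Stochastic Finance*. De Gruyter, 4th edition, 2016.

[9] A. Goel, A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 2006.

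[10] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. *ITCS*, 2022.

[11] S. Gupta, J. Moondra, M. Singh. Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230, 2023.

[12] J. Huang, A. Farzaneh, O. Simeone. Optimized certainty equivalent risk-controlling prediction sets. arXiv:2602.13660, 2026.

[13] A. Kumar, J. Kleinberg. Fairness measures for resource allocation. *FOCS*, 2000.

[14] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

[15] M. Sadinle, J. Lei, L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. *JASA*, 2019.

[16] D. Stutz, K. Dvijotham, A. T. Cemgil, A. Doucet. Learning optimal conformal classifiers. *ICLR*, 2022.

[17] C. Yeh, N. Christianson, A. Wierman, Y. Yue. Conformal risk training: end-to-end optimization of conformal risk control. *NeurIPS*, 2025. arXiv:2510.08748.

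## A Deferred proofs

Enlarging a predictor cannot increase its loss, so it cannot increase any OCE risk. Cost is countably subadditive under unions, because $[d]$ is finite. We use both facts throughout.

### A.1 Two lemmas

**Lemma 1.** *(a) For $c\ge0$, the laws of $L_C$ over predictors of cost at most $c$ form a nonempty compact set. (b) If $(W_i)_{i\in\mathbb Z}$ is an increasing sequence of predictors, some model has every $W_i$ as a level set.*

*Proof.* (a) The cost and the loss law depend only on the kernel $x\mapsto(\Pr(C(x,\omega)=S))_{S\subseteq[d]}$, and every kernel comes from a predictor. The kernels form a weak\* compact subset of $L^\infty(P_X)^{2^d}$. The cost and the finitely many probabilities $\Pr(L_C=v)$ are weak\* continuous. The empty predictor has cost $0$.

(b) Put $\lambda_i=1/(1+2^i)$ and $f_j=\sup\{\lambda_i:j\in W_i\}$, with $\sup\emptyset=0$. If $j\in W_i$, then $f_j\ge\lambda_i$. Otherwise $f_j\le\lambda_{i+1}<\lambda_i$. ∎

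Most of our lower bounds use the following *staircase* segmentation instance. Fix positive probabilities $p_1,\dots,p_D$ summing to one and positive weights $c_1,\dots,c_D$. For a large integer $m$, the pixels consist of

- a core of $D$ pixels,
- blocks $B_1,\dots,B_D$ with $|B_k|=\lceil mc_k\rceil$,
- a background of $m^2$ pixels.

The input is constant. With probability $p_k$ the label has *type $k$*. It then consists of the first $D-k$ core pixels, one uniform pixel of $B_k$, and a uniform $(k-1)$-subset of the background.

Every label has $D$ pixels, so the loss has $D$ nonzero values and cost is proportional to the expected number of false positives. We rescale cost to be that number divided by $m$. The set $S_k=\text{core}\cup B_k$ then has cost $c_k+o(1)$ as $m\to\infty$. Put $\tau_k=\sum_{i\ge k}p_i$.

**Lemma 2.** *Let $C=C^{(m)}$ be predictors of bounded rescaled cost, and let $x_i=\mathbb E|C\cap B_i|/|B_i|\in[0,1]$. Then $\operatorname{cost}(C)\ge\sum_ic_ix_i-o(1)$. If $R=R_{\kappa,\tau_k}$ and $R[L_C]\le R[L_{S_k}]+b(R)\epsilon$, then*
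$$\frac1\kappa\sum_{i<k}p_ix_i+\sum_{i\ge k}p_ix_i\ \ge\ p_k-D\epsilon-o(1).\tag{3}$$

*Proof.* There are at least $|C|-D$ false positives. This gives the cost bound and shows that $\mathbb E|C|=O(m)$. The label is independent of $C$. So, given any type, the expected number of true positives in the background is at most $D\,\mathbb E|C|/m^2=o(1)$. Hence
$$\mathbb E[DL_C\mid\text{type }i]\ge i-x_i-o(1).$$
Let $w_i=1/\kappa$ for $i<k$ and $w_i=1$ otherwise. Taking $q=\mathbf 1[\text{type}\ge k]$ in (1) gives
$$\frac{D}{b(R)}R[L_C]\ge\sum_iw_ip_i(i-x_i)-o(1).$$
The variable $DL_{S_k}$ equals $i$ on type $i\ne k$ and $k-1$ on type $k$. The same $q$ is therefore a maximizer in (1) for it, and
$$\frac{D}{b(R)}R[L_{S_k}]=\sum_iw_ip_i\,i-p_k.$$
Comparing the last two displays proves (3). ∎

### A.2 Proof of Theorem 1

**Part (i).** Write $r_j=g_j/(g_j+h_j)$. For $\lambda,p\in[0,1]$ and $\omega$ uniform on $[0,1)$, the rule outputs
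$$\{j:r_j>\lambda\}\cup\{j:r_j=\lambda,\ \omega<p\}.$$
These predictors are nested, and their costs take every value in $[0,1]$.

Let $c>0$ and let $C'$ have cost at most $c$. If $\kappa c\ge1$, the full set has zero loss and cost at most $\kappa c$. Otherwise choose a member $C$ of the family with cost exactly $\kappa c$. Its threshold satisfies $\lambda<1$, since pixels with $r_j=1$ cost nothing. With $\mu=\lambda/(1-\lambda)$, we have $g_j\ge\mu h_j$ on $C$ and $g_j\le\mu h_j$ off $C$.

If $u$ has slopes in $[s,\kappa s]$, passing through $C\cup C'$ gives
$$u(L_C)-u(L_{C'})\le\kappa s\,\frac{|Y\cap(C'\setminus C)|}{|Y|}-s\,\frac{|Y\cap(C\setminus C')|}{|Y|}.$$
Put $z=\operatorname{cost}(C\cap C')$. Conditioning on the input and the seeds, we obtain
$$\begin{aligned}\mathbb E\,u(L_C)-\mathbb E\,u(L_{C'})&\le s\mu\big(\kappa\operatorname{cost}(C'\setminus C)-\operatorname{cost}(C\setminus C')\big)\\&\le s\mu\big(\kappa(c-z)-(\kappa c-z)\big)\le0.\end{aligned}$$
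Thus $R[L_C]\le R[L_{C'}]$ for every $R\in\mathcal R_\kappa$. Now let $c$ decrease to $\operatorname{OPT}(R,\alpha)$.

**Part (ii).** Put $\gamma=1/\kappa$. Choose a rational $r\in(\gamma\rho,1)$ and $D\ge2$ with $\rho r^{D-1}<1$. Choose positive integers $n_1,\dots,n_D$ with $n_{k+1}=n_k/r$, and set $d=D+Dn_D$.

Under $Q_0$, the label is a fixed set of $D$ pixels. Under $Q_k$, for $k\in[D]$, it consists of $D-k$ fixed pixels and a uniform $k$-subset of a block of $k(n_k+1)$ other pixels. All labels have size $D$, so we may measure cost by the expected number of false positives.

Fix a local rule. Let $x_k=x_k(\lambda)$ be its expected number of false positives under $Q_k$, and let $Z=DL_{C_\lambda}$. Each block pixel is positive with odds $1:n_k$. The expected number of true positives in the block is therefore at most $x_k/n_k$, and
$$\mathbb E_{Q_k}Z\ge k-x_k/n_k,\qquad\Pr\nolimits_{Q_k}(Z<k)\le x_k/n_k.\tag{4}$$

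*Choosing two inputs.* Let $F$ be the closure of the set of vectors $(x_1(\lambda),\dots,x_D(\lambda))$. It is compact and totally ordered coordinatewise. The sets $F_k=\{x\in F:x_k=0\}$ are initial segments of $F$, so any two are comparable under inclusion. Strict inclusions cannot form a cycle. Hence one of the pairs
$$(j,k)\in\{(1,2),(2,3),\dots,(D-1,D),(D,1)\}$$
has $F_j\subseteq F_k$. By compactness, $x_j\to0$ forces $x_k\to0$ along any sequence in $F$.

*The distribution.* Input $i$ has label law $Q_i$. Input $k$ has probability $\eta$, where $\eta\to0$. If $k=j+1$, give input $j$ probability $p=1-\eta$. If $(j,k)=(D,1)$, give input $j$ probability $p=\tau-\eta$ and input $0$ probability $1-\tau$.

Let $C^*$ output the fixed pixels on each input, together with one block pixel on input $k$. Its cost is $\eta c_0$, where $c_0=n_k/(n_k+1)$. The variable $Z^*=DL_{C^*}$ equals $0$ on input $0$ and $j$ on input $j$. On input $k$ it lies in $\{k-1,k\}$ and has mean $k-c_0/n_k$. Set $\alpha=R_{\kappa,\tau}[L_{C^*}]$.

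Suppose the rule is $\rho$-competitive for all small $\eta$. Then some $\lambda=\lambda(\eta)$ has risk at most $\alpha$ and satisfies
$$p\,x_j\le(\rho+o(1))\,\eta c_0.$$
In particular $x_j\to0$, and so $x_k\to0$.

*Case $k=j+1$.* By (4), the event that the input is $j$ and $Z\ge j$ has probability tending to $1$. In (1), take $q=1$ on input $k$ and spread the remaining mass $\tau-\eta$ over this event. Together with (4), this gives
$$\begin{aligned}\tau\operatorname{CVaR}^{1-\tau}[Z]&\ge\eta(k-x_k/n_k)+(\tau-\eta)j,\\ \mathbb EZ&\ge\eta(k-x_k/n_k)+p\,(j-x_j/n_j).\end{aligned}$$
For $Z^*$, both lines hold with equality after replacing $(x_j,x_k)$ by $(0,c_0)$. The risk constraint therefore implies
$$\eta(c_0-x_k)/n_k\le\gamma\,p\,x_j/n_j.$$
Dividing by $\eta c_0/n_k$ and letting $\eta\to0$ gives $1\le\gamma\rho/r$, a contradiction.

*Case $(j,k)=(D,1)$.* The inputs $j$ and $k$ have total probability $\tau$. By (1) and (4), both $\mathbb EZ$ and $\tau\operatorname{CVaR}^{1-\tau}[Z]$ are at least
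$$\eta(k-x_k/n_k)+p\,(j-x_j/n_j).$$
For $Z^*$, both equal $\eta(k-c_0/n_k)+pj$. Hence $\eta(c_0-x_k)/n_k\le p\,x_j/n_j$. In the limit, $1\le\rho n_1/n_D=\rho r^{D-1}$, again a contradiction. ∎

### A.3 Proof of Theorem 2

**Reduction to $D$ objectives.** Let $0=v_0<v_1<\dots<v_D\le1$ include all values of the loss. For $i,k\in[D]$, define
$$Z_i(C)=(v_i-v_{i-1})\Pr(L_C\ge v_i),\qquad w_{ki}=\begin{cases}\kappa,&k\le i,\\1,&k>i,\end{cases}$$
and $J_k(C)=\sum_iw_{ki}Z_i(C)$.

For $u\in\mathcal U_\kappa$, let $s_i$ be the slope of its chord on $[v_{i-1},v_i]$. Then $s_1\le\dots\le s_D\le\kappa s_1$ and $\mathbb E\,u(L_C)=u(0)+\sum_is_iZ_i(C)$. The numbers
$$\beta_1=\frac{\kappa s_1-s_D}{\kappa(\kappa-1)},\qquad\beta_k=\frac{s_k-s_{k-1}}{\kappa-1}\quad(k\ge2)$$
are nonnegative. They satisfy $s_i=\sum_k\beta_kw_{ki}$, as one checks at $i=1$ and by taking differences in $i$. Thus
$$\mathbb E\,u(L_C)=u(0)+\sum_k\beta_kJ_k(C).$$
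By Lemma 1(a), some $C_k$ minimizes $J_k$ among predictors of cost at most $c$. It suffices to find $G$ of the stated cost with $J_k(G)\le J_k(C_k)$ for every $k$.

**A finite game.** We take $G=\bigcup_{k\in I}C_k$, where $I\subseteq[D]$ is random and independent of everything else. Then $\operatorname{cost}(G)\le c\,\mathbb E|I|$. The laws of $I$ with $\mathbb E|I|\le\psi_D(\kappa)$ form a polytope, and each $J_k(G)$ is linear in that law. By the minimax theorem, it suffices to find, for each probability vector $\pi$ on $[D]$, one such law with
$$\sum_k\pi_kJ_k(G)\le\sum_k\pi_kJ_k(C_k).\tag{5}$$

**A cyclic coupling.** Put $T_0=1$ and, for $i\in[D]$,
$$T_i=\sum_k\pi_kw_{ki}=1+(\kappa-1)\sum_{k\le i}\pi_k,\qquad a_i=1-\frac{T_{i-1}}{T_i}=\frac{(\kappa-1)\pi_i}{T_i}.$$
Select each $i$ independently with probability $a_i$. Nothing is selected with probability $\prod_iT_{i-1}/T_i=1/\kappa$. Let $I$ be the selected set, conditioned to be nonempty. By the inequality of arithmetic and geometric means,
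$$\mathbb E|I|=\frac{D-\sum_iT_{i-1}/T_i}{1-1/\kappa}\le\frac{D-D\kappa^{-1/D}}{1-1/\kappa}=\psi_D(\kappa).$$

Let $\sigma(i)$ be the first element of $I$ in the cyclic list $i,i-1,\dots,1,D,\dots,i+1$. For $k\le i$, we have $\sigma(i)=k$ exactly when $k$ is selected and $k+1,\dots,i$ are not. Hence
$$\Pr(\sigma(i)=k)=\frac{\kappa}{\kappa-1}\,a_k\,\frac{T_k}{T_i}=\frac{\kappa\pi_k}{T_i}.$$
For $k>i$, the indices that must not be selected are $k+1,\dots,D$ and $1,\dots,i$. Hence
$$\Pr(\sigma(i)=k)=\frac{\kappa}{\kappa-1}\,a_k\,\frac{T_k}{T_D}\,\frac{T_0}{T_i}=\frac{\pi_k}{T_i}.$$
In both cases the probability is $\pi_kw_{ki}/T_i$. Since $G\supseteq C_{\sigma(i)}$,
$$T_iZ_i(G)\le\sum_k\pi_kw_{ki}Z_i(C_k).$$
Summing over $i$ gives (5).

**Sharpness.** Use the staircase with $c_k=1$ and $p_k\propto r^k$, where $r=\kappa^{-1/D}$. Take the budget $c=\max_k\operatorname{cost}(S_k)=1+o(1)$. Suppose $G$ has cost at most $\rho c$ and is at least as good as each $S_k$ under $R_{\kappa,\tau_k}$. Dividing (3), with $\epsilon=0$, by $p_k$ gives
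$$\sum_ir^{(i-k)\bmod D}\,x_i\ge1-o(1)\qquad(k\in[D]).$$
Summing over $k$ yields $\frac{1-r^D}{1-r}\sum_ix_i\ge D-o(1)$. By Lemma 2, $\operatorname{cost}(G)\ge\psi_D(\kappa)-o(1)$. Letting $m\to\infty$ gives $\rho\ge\psi_D(\kappa)$. ∎

### A.4 Proof of Theorem 3

Write $G(\kappa,c)$ for the predictor of Theorem 2.

**Upper bound.** We use randomized doubling [6]. Fix an integer $m\ge1$ and put $G_j=G(\kappa,e^{j/m})$ for $j\in\mathbb Z$. Add to the seed an independent uniform residue $\xi$ modulo $m$, and define
$$W_i=\bigcup\{G_j:j<i+m,\ j\equiv\xi\pmod m\}.$$
By Lemma 1(b), these are level sets of one model. Their costs satisfy
$$\operatorname{cost}(W_i)\le\frac{\psi(\kappa)}m\sum_{j<i+m}e^{j/m}=\frac{\psi(\kappa)\,e^{1+i/m}}{m(e^{1/m}-1)}\le e\,\psi(\kappa)\,e^{i/m}.$$
Also, $W_i$ contains $G_j$ for an index $j$ that is uniform on $\{i,\dots,i+m-1\}$. So for $u\in\mathcal U_\kappa$ and $\operatorname{cost}(C)\le e^{i/m}$,
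$$\mathbb E\,u(L_{W_i})\le\frac1m\sum_{j=i}^{i+m-1}\mathbb E\,u(L_{G_j})\le\mathbb E\,u(L_C).$$
Thus $R[L_{W_i}]\le R[L_C]$ for all $R\in\mathcal R_\kappa$. Rounding any positive budget up to the grid shows that the model is $e^{1+1/m}\psi(\kappa)$-competitive. Let $m\to\infty$.

**Lower bound $\psi(\kappa)$.** Take a $\rho$-competitive model on the staircase of Section A.3. For each $k$, some level set has cost at most $\rho+o(1)$ and is at least as good as $S_k$ under $R_{\kappa,\tau_k}$. These $D$ level sets are nested, so the largest satisfies all $D$ constraints. Section A.3 gives $\rho\ge\psi_D(\kappa)$. Let $D\to\infty$.

**Lower bound $e$.** In online bidding, a player submits increasing bids from $[n]$ until one reaches an unknown target $i\in[n]$, and pays their sum. By [6, Theorem 4(b)], for every $\rho'<e$ there is an $n$ for which no randomized strategy pays at most $\rho'i$ in expectation for all $i$.

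Take a constant input and label, $d=n$, and
$$\ell(S)=n^{-2}\sum_{j\in S}j,\qquad L(S)=\eta^{\max S}-\eta^n,$$
where $\eta\in(0,1)$ and $\max\emptyset=0$. Suppose a model is $\rho$-competitive for the mean. Comparing with $\{i\}$ gives a level set $C$ with $\mathbb E\sum_{j\in C}j\le\rho i+\eta$ and $\mathbb E\,\eta^{\max C}\le\eta^i$. By Markov's inequality, $\Pr(\max C<i)\le\eta$.

Bid the elements of $[n]$ in order of decreasing score, skipping any that is below an earlier bid. If $\max C\ge i$, all bids paid belong to $C$. The expected payment is therefore at most $\rho i+\eta+\eta n^2$. Since $\eta$ is arbitrary for each $n$, we get $\rho^*(\kappa)\ge e$. ∎

### A.5 Proof of Theorem 4

**(ii) implies (i).** Put $\kappa_j=\exp(2^j-1)$ for $j\ge0$. Then $\psi(\kappa_{j+1})\le2^{j+1}$. For $j\ge1$, the part of the integral over $[\kappa_{j-1},\kappa_j]$ is at least $2^{j-1}/\rho(\kappa_j)$. Hence
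$$\Sigma:=\sum_{j\ge0}\frac{\psi(\kappa_{j+1})}{\rho(\kappa_j)}<\infty.$$
Apply Lemma 1(b) to
$$W_i=\bigcup_{n\le i}\ \bigcup_{j\ge0}G\big(\kappa_{j+1},\,2^n/\rho(\kappa_j)\big),\qquad i\in\mathbb Z.$$
We have $\operatorname{cost}(W_i)\le2^{i+1}\Sigma$. Given $R$, $\alpha$ and $c>\operatorname{OPT}(R,\alpha)$, choose $j$ and $i$ with
$$\kappa_j\le\kappa(R)\le\kappa_{j+1},\qquad c\rho(\kappa_j)\le2^i<2c\rho(\kappa_j).$$
By Theorem 2, $R[L_{W_i}]\le\alpha$. Moreover, $\operatorname{cost}(W_i)\le4\Sigma\,\rho(\kappa(R))\,c$. So (i) holds with $A=4\Sigma$.

**(i) for segmentation implies (ii).** Use the staircase with $p_k\propto4^{-k}$ and $c_k=1/\rho(4^k)$. Apply (i) to the risk $R_{4^k,\tau_k}$ at the level attained by $S_k$. This gives a level set of cost at most $A+o(1)$ that meets the $k$-th constraint. The largest of these $D$ level sets meets all the constraints.

Both $4^{-k}\sum_{i<k}p_i$ and $\sum_{i>k}p_i$ are at most $p_k/3$. Thus (3), with $\epsilon=0$, gives $x_k\ge1/3-o(1)$ for every $k$. By Lemma 2,
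$$A\ge\frac13\sum_{k=1}^D\frac1{\rho(4^k)}\qquad\text{for every }D.$$
The integral is at most $\ln4\cdot\sum_{k\ge0}1/\rho(4^k)$, so it is finite. ∎

### A.6 Proofs of Theorem 5 and Corollary 1

*Proof of Theorem 5.* The minimizers $C_t$ exist by finiteness or by Lemma 1(a). The gap at $t=\max\mathcal T$ is zero, so $0\le\Gamma_K\le1$.

Suppose $\Gamma_K>0$ and the algorithm chooses $s$. For $t\le s$ and $z'\le z$,
$$[z-t]_+-[z'-t]_+\ge[z-s]_+-[z'-s]_+.$$
Since $U_{K+1}$ contains both $U_K$ and $C_s$, every $t\le s$ satisfies
$$H_t(U_K)-H_t(U_{K+1})\ge H_s(U_K)-H_s(U_{K+1})\ge\Gamma_K(s)>\Gamma_K/2.\tag{6}$$
For $t>s$, the gap was already at most $\Gamma_K/2$, and it cannot increase. Hence $\Gamma_{K+1}\le\Gamma_K/2$, which is also true when $\Gamma_K=0$.

Using also (6) with $K=1$ and $t=0$, we find that for $K\ge2$ and every $C\in\mathcal C$,
$$H_t(U_K)\le H_t(C)+2^{1-K}\Gamma_1\quad(t\in\mathcal T),\qquad H_0(U_K)\le H_0(C)-\Gamma_1/2.$$

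Let $u$ be the function in Definition 1 that attains $R[L_C]$. We may assume $\mathcal T\ne\{0\}$. On $\mathcal T$, write
$$u(z)=u(0)+\sum_{t\in\mathcal T}\beta_t[z-t]_+,\qquad\beta_t\ge0,$$
where $\beta_0$ is the first chord slope of $u$ and $\sum_t\beta_t$ is the last. Then
$$R[L_{U_K}]-R[L_C]\le\mathbb E\,u(L_{U_K})-\mathbb E\,u(L_C)\le\Gamma_1\Big(2^{1-K}\sum_{t>0}\beta_t-\frac{\beta_0}2\Big).$$
Part (i) follows from $\sum_{t>0}\beta_t\le(\kappa(R)-1)\beta_0$. Part (ii) follows from $\sum_t\beta_t\le b(R)$. ∎

*Proof of Corollary 1.* Let $K=1+\lceil\log_2(1/\epsilon)\rceil$. For $i\in\mathbb Z$, let $V_i$ be the $K$-th iterate of Algorithm 1 on all predictors of cost at most $2^i$. Apply Lemma 1(b) to $W_i=\bigcup_{j\le i}V_j$. If $c>\operatorname{OPT}(R,\alpha)$ and $c\le2^i<2c$, then Theorem 5(ii) gives $R[L_{W_i}]\le\alpha+b(R)\epsilon$. Also $\operatorname{cost}(W_i)\le2^{i+1}K\le4Kc$.

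For the lower bound, let $\epsilon=8^{-D}$. Use the staircase with $c_k=1$ and $p_k\propto4^{-k}$, and the risks $R_{\infty,\tau_k}$. If a factor $\rho$ is achievable, then as before one level set of cost at most $\rho+o(1)$ satisfies (3) for every $k$. We have $D\epsilon\le4^{-D}\le p_k/3$ and $\sum_{i>k}p_i\le p_k/3$. So $x_k\ge1/3-o(1)$ for every $k$, and $\rho\ge D/3=\frac19\log_2(1/\epsilon)$. ∎

### A.7 Proof of Theorem 6

Both $f$ and $t$ depend only on the training sample. If an index $i$ is found, then $u_t(0)\le\hat R[L_{V_i}]\le\alpha$. Otherwise $u_0(0)=0\le\alpha$. Proposition 1 gives the first claim.

There are at most $M^K$ unions of at most $K$ members of $\mathcal C$. Consider the event that both of the following hold:

- For each such union, the empirical distribution functions of its loss on the two samples are uniformly within $\epsilon$ of the true one.
- For each member of $\mathcal C$, the training cost is within $\epsilon$ of the true cost.

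By the Dvoretzky–Kiefer–Wolfowitz inequality [14] and Hoeffding's inequality, each individual estimate fails with probability at most $2e^{-2N\epsilon^2}$. The event therefore fails with probability at most $(4M^K+2M)e^{-2N\epsilon^2}\le\beta$.

Work on this event, and write $b=b(R)$. Every $u_t$ is $b$-Lipschitz on $[0,1]$. So, for each of these unions and every $t\in[0,1]$, both empirical means of $u_t$ are within $b\epsilon$ of the true mean. Note also that $2^{1-K}\le\epsilon$ and $1/(N+1)\le\epsilon$.

Let $C$ be as in the statement, and let $i^*$ be the least index with $\widehat{\operatorname{cost}}(C)\le(2^{i^*}-1)\epsilon$. Then
$$2^{i^*}\epsilon\le2\big(\widehat{\operatorname{cost}}(C)+\epsilon\big)\le2\big(\operatorname{cost}(C)+2\epsilon\big).$$
Theorem 5(ii), applied to the training distribution, gives
$$\hat R[L_{V_{i^*}}]\le\hat R[L_C]+b\epsilon\le R[L_C]+2b\epsilon\le\alpha-3b\epsilon.$$
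The calibration step therefore selects some $i\le i^*$. At $\lambda=2^{-i}$ the level set is $V_0\cup\dots\cup V_i$, so the left side of (2) is at most
$$\hat R[L_{V_i}]+2b\epsilon+\frac b{N+1}\le\alpha.$$
Hence $\hat\lambda\ge2^{-i}$. Each $V_j$ is a union of at most $K$ predictors of true cost at most $2^j\epsilon$. We conclude that
$$\operatorname{cost}(C^f_{\hat\lambda})\le\sum_{j=0}^{i^*}K2^j\epsilon\le4K\big(\operatorname{cost}(C)+2\epsilon\big).\qquad∎$$

### A.8 Proof of Corollary 2

Scale the connection costs into $[0,1]$. Let $Y$ be a uniform client and $L(S,y)=v(S)_y$, with $L(\emptyset,y)=1$. To meet Assumption 1, take $\ell=0$ and add a dummy facility with zero connection costs that belongs to no member of $\mathcal C$.

Let $\operatorname{top}_i$ denote the sum of the $i$ largest coordinates. For $\kappa=1+n/\epsilon$, the risk $R_{\kappa,i/n}[L_S]$ is a positive multiple of
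$$\operatorname{top}_i(v(S))+\frac\epsilon n\operatorname{top}_n(v(S)).$$
Apply Theorem 5(i) with $K=\lceil\log_2(n/\epsilon)\rceil+2$, and put $U=U_K$. For every $S\in\mathcal C$ and $i\in[n]$,
$$\operatorname{top}_i(v(U))\le\operatorname{top}_i(v(S))+\frac\epsilon n\operatorname{top}_n(v(S))\le(1+\epsilon)\operatorname{top}_i(v(S)).$$
If nonnegative vectors satisfy $\operatorname{top}_i(x)\le\operatorname{top}_i(y)$ for all $i$, then $\|x\|\le\|y\|$ for every monotone symmetric norm; see [11, Lemma 2] for this classical fact. Taking $x=v(U)$ and $y=(1+\epsilon)v(S)$ completes the proof. ∎
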